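# Normalization Can Be Worth an Exponential Factor: A Sharp Threshold for GRPO with Nearly Orthogonal Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) divides each prompt's advantages by the standard deviation of its rewards. Ge et al. (2026) interpret this as an adaptive step size and obtain better constants in convergence bounds when prompts have exactly orthogonal features. We show that an arbitrarily small common component in the features can make the gain exponential.

We train a softmax head on $n$ prompts whose hidden states have a fixed pairwise cosine $\rho\in(0,1)$ and whose correct answers have frequencies $\nu_1>\dots>\nu_K$. REINFORCE, Dr. GRPO, RLOO, large-batch global normalization and IS-GRPO do no better than guessing the most frequent answer for $\exp(n^{1-o(1)})$ iterations, under every adaptive step-size schedule bounded by one.

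For GRPO with small steps there is a sharp threshold. If $\nu_1^2<\nu_2^2+\dots+\nu_K^2$, sampled GRPO with a large enough constant group size solves every prompt in $\tilde O(n)$ iterations. If the inequality is reversed, it needs $e^{\Omega(n)}$ iterations at every group size. For nearly balanced answers, four rollouts per prompt suffice and three do not.

## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) is a standard stage in training language models to reason, and GRPO (Shao et al., 2024) is its best-known algorithm. GRPO samples a group of responses to a prompt, centers their rewards, and divides by their standard deviation. The last step is disputed. RLOO (Ahmadian et al., 2024) and Dr. GRPO (Liu et al., 2025) omit it, and other implementations use one standard deviation for the whole batch.

Ge et al. (2026) study this choice for log-linear policies. They bound the curvature of each prompt's objective by its reward variance, and deduce that GRPO has a better convergence bound than REINFORCE when prompts are orthogonal and the average reward deviation is small. For interfering prompts they propose IS-GRPO, whose expected update is parallel to the gradient of the mean reward.

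These results compare upper bounds on the time to reach a stationary point. They do not show that an unnormalized method is actually slow, and they do not cover GRPO itself under interference. The central question therefore remains:

> *When does per-prompt normalization achieve something that tuning a global step size cannot?*

We answer it in the same policy class, with sampled rollouts, after giving the prompts a small common component. That component receives the updates of all $n$ prompts, so it moves about $n$ times faster than anything specific to one prompt. Training first selects a prompt-independent distribution over answers, and can then learn only from the answers that this distribution still produces. Ascending the mean reward selects the **mode** of the correct answers, which shuts off exploration. Exact GRPO instead seeks their **geometric median** in the Fisher–Rao metric, which keeps every answer in play unless one of them dominates.

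Our contributions are:

- **A lower bound for following the gradient.** Centered-reward methods with bounded steps whose expected update is parallel to the full gradient stay at the accuracy of a constant guess for $\exp(n^{1-o(1)})$ iterations (Theorem 3.1).
- **When normalization helps.** Below an explicit threshold on the answer frequencies, sampled GRPO solves all prompts in nearly linear time (Theorem 3.2). To our knowledge, this is the first exponential separation between GRPO and its unnormalized counterpart.
- **When it does not.** Above the same threshold, GRPO takes exponential time at every group size (Theorem 3.3).

The instances are realizable, start from the uniform policy, and have arbitrarily small pairwise gradient cosines throughout training.

**Related works.** Appendix A discusses earlier work on GRPO's objective, cross-prompt interference and slow policy gradients.

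## 2 Preliminaries and Problem Settings

**Notation.** We write $|x|$ for the maximum norm, $\|x\|$ for the Euclidean norm, $e_k$ for the coordinate vectors of $\mathbb R^K$, and $V(p)=p(1-p)$. The symbol $\mathbb E_t$ is expectation given the history before update $t$, and $\Delta$ is the increment caused by that update.

### 2.1 Problem Setup

There are $n$ prompts and $K\ge2$ answers. Prompt $i$ has one correct answer $a_i$, which earns reward one. Other answers earn zero.

The policy is a linear softmax head on fixed hidden states $h_i$. It is log-linear with features $x_{i,j}=h_i\otimes e_j$ and logits $z_i=(x_{i,j}^\top\theta)_{j\le K}$. Let $p_i$ be the success probability on prompt $i$, and let $q_i\in\mathbb R^K$ be the law of the answer given that it is wrong. Then

$$
J(\theta)=\frac1n\sum_{i=1}^n p_i,\qquad \nabla p_i=V(p_i)\,h_i\otimes(e_{a_i}-q_i).
$$

Training starts at $\theta_0=0$. We fix $K$ and $\rho\in(0,1)$ and let $n\to\infty$ under two standing assumptions.

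**Assumption 1 (Common component).** $\langle h_i,h_l\rangle=\rho+(1-\rho)\mathbf 1\{i=l\}+E_{il}$, where $\delta_n:=\max_i\sum_l|E_{il}|\to0$.

**Assumption 2 (Answer frequencies).** The fraction $\nu^n_k$ of prompts with answer $k$ tends to $\nu_k$, where $\nu_1\ge\dots\ge\nu_K>0$.

Setting $\rho=0$ and $E=0$ gives the orthogonality assumption of Ge et al. For large $n$ the $h_i$ are linearly independent, so $\sup J=1$. At every $\theta$, the gradients of two distinct prompts have absolute cosine at most $\rho+o(1)$.

### 2.2 GRPO

Each iteration draws a uniformly random prompt $i$ and $G\ge2$ independent responses. Let $\hat p$ be the fraction that are correct and $\hat q$ the empirical law of the wrong ones. Averaging the advantage-weighted scores gives the update $\theta\leftarrow\theta+h_i\otimes\xi$, where

$$
\xi=\eta\sqrt{V(\hat p)}\,(e_{a_i}-\hat q)\quad\text{(GRPO)},\qquad
\xi=\eta\,V(\hat p)\,(e_{a_i}-\hat q)\quad\text{(unnormalized)}. \tag{1}
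$$

Groups with $\hat p\in\{0,1\}$ give $\xi=0$. The unnormalized rule is REINFORCE with a group-mean baseline, or Dr. GRPO. RLOO multiplies it by $G/(G-1)$.

We allow $G=\infty$, meaning $\hat p=p_i$ and $\hat q=q_i$. This recovers the exact-gradient Algorithms 1 and 2 of Ge et al. Their Algorithm 3, IS-GRPO, draws prompt $i$ with probability proportional to $\sqrt{V(p_i)}$ and takes half of the exact GRPO step.

## 3 Theoretical Results

### 3.1 Shared and Private Logits

Define the cone $\mathcal C_k=\{\xi:\sum_j\xi_j=0,\ \xi_j\le0\text{ for }j\ne k\}$. On this cone $|\xi|=\xi_k$, so the norm is additive. All the updates above, and their mini-batch versions, have the form

$$
\theta_{t+1}=\theta_t+\sum_i h_i\otimes\xi_{t,i},\qquad \xi_{t,i}\in\mathcal C_{a_i}. \tag{2}
$$

Put

$$
v_{t,i}=\sum_{s<t}\xi_{s,i},\qquad M_t=\sum_i|v_{t,i}|,\qquad b_t=\rho\sum_iv_{t,i},\qquad \beta_t=\operatorname{softmax}(b_t).
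$$

The coordinates of $b_t$ sum to zero. We omit $t$ when it is clear.

**Lemma 3.1.** *Suppose $\delta_n\le1$. Then $z_i=b+w_i$, where $w_i=(1-\rho)v_i+\sum_lE_{il}v_l$. Moreover,*

$$
\max_i|w_i|\le2\max_i|v_i|,\qquad \sum_i|w_i|\le2M,\qquad |J(\theta)-\langle\nu^n,\beta\rangle|\le M/n .
$$

The proof is in Appendix B. To beat the best constant guess, a method must accumulate $M=\Omega(n)$. The shared logit $b$ can move a distance of order $n$ in the meantime.

To see where it goes, ignore the private logits $w_i$. The unnormalized rule then ascends $\langle\nu,\beta\rangle$, which is largest at $\beta=e_1$. Exact GRPO descends

$$
\sum_k\nu_k\cdot2\arccos\sqrt{\beta_k},
$$

the mean Fisher–Rao distance from $\beta$ to the correct answers. With $x=(\sqrt{\beta_k})_{k\ge2}$, this function equals

$$
\pi(1-\nu_1)+2\nu_1\|x\|-2\sum_{k\ge2}\nu_kx_k+O(\|x\|^3).
$$

Thus $e_1$ is a local minimum when $\nu_1^2>\sum_{k\ge2}\nu_k^2$, and is not one when the inequality is reversed. This calculation only motivates the theorems. Their proofs account for the private logits and the sampling noise.

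### 3.2 Lower Bound for Methods Aligned with the Full Gradient

**Definition 3.1.** A method of the form (2) is *$\gamma$-aligned with step bound $\eta$* if $\sum_i|\xi_{t,i}|\le\eta$ and, whenever $\nu_K/2\le J(\theta_t)\le1-\nu_K/2$,

$$
\mathbb E_t\,\xi_{t,i}=\frac{\alpha_t\,\omega_{t,i}}n\,V(p_i)(e_{a_i}-q_i),\qquad
|\log\omega_{t,i}|\le\gamma,\qquad
0\le\alpha_t\le\Big(\frac1n\sum_i\sqrt{V(p_i)}\Big)^{-1}.
$$

The numbers $\alpha_t$ and $\omega_{t,i}$ may depend arbitrarily on the history. When $\gamma=0$, the expected update is $\alpha_t\nabla J(\theta_t)$.

**Lemma 3.2.** *Let the step sizes $\eta_t\le\eta\le1$ be chosen from the history in any way.*

1. *REINFORCE, Dr. GRPO and RLOO, with any group and batch sizes, are $0$-aligned with step bound $\eta$. So are IS-GRPO, and GRPO with $G\in\{2,3\}$.*
2. *Fix a finite $G$ and $\gamma>0$. Dividing the unnormalized update by the reward standard deviation of the whole batch gives a $\gamma$-aligned method, once the batch has $B\ge B_0(G,\gamma,\nu)$ independently drawn prompts.*

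**Theorem 3.1 (Aligned methods stall).** *There is $\gamma=\gamma(\nu,\rho)>0$ such that for every $\varepsilon>0$ there is $c>0$ with the following property. For all large $n$, every $\gamma$-aligned method with step bound $\eta$ satisfies*

$$
\Pr\big[J(\theta_t)\le\nu_1+\varepsilon\ \text{ for all }t\le T\big]\ge1-1/n
$$

*in each of these cases:*

- *(a) $\nu_1>\nu_2$, $\ \eta\le c/\log n$, and $T=e^{cn}$;*
- *(b) the $\nu_k$ are distinct, $\ \eta\le1$, and $T=\exp\big(cn\,e^{-16\sqrt{\log n}}\big)$.*

Lemma 3.2 is proved in Appendix B and Theorem 3.1 in Appendix C. For unit hidden states, case (b) covers all the step sizes that Ge et al. analyze for REINFORCE and IS-GRPO.

### 3.3 A Sharp Threshold for GRPO

**Theorem 3.2 (GRPO solves every prompt).** *Let $K\ge3$ and fix $G$. Suppose one of the following holds:*

- *(a) $\nu_1^2<\sum_{k\ge2}\nu_k^2$ and $G_0\le G\le\infty$, for a finite constant $G_0(\nu,\rho)$;*
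- *(b) $G\ge4$ and $\max_k|\nu_k-1/K|\le d_0$, for a constant $d_0(G,K,\rho)>0$.*

*Then for every $\varepsilon>0$ there is $S<\infty$ with the following property. For any step size $\eta=o(1/\log n)$ and all large $n$, with probability at least $1-1/n$, GRPO reaches $\min_ip_i\ge1-\varepsilon$ within $Sn/\eta$ iterations.*

Neither $G_0$ nor $d_0$ depends on $n$ or $\varepsilon$. The order $n/\eta$ is optimal, by Lemma 3.1 and $M_t\le\eta t$.

**Theorem 3.3 (GRPO stalls above the threshold).** *Suppose $\nu_1^2>\sum_{k\ge2}\nu_k^2$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, every $2\le G\le\infty$ and every $\eta\le c/\log n$, GRPO satisfies*

$$
\Pr\big[J(\theta_t)\le\nu_1+\varepsilon\ \text{ for all }t\le e^{cn}\big]\ge1-1/n .
$$

The proofs are in Appendices D and C, respectively.

**Remark 3.4 (The separation).** Take any $\rho\in(0,1)$, frequencies $\nu=(0.35,0.30,0.20,0.15)$, and $\eta=(\log n)^{-2}$. GRPO with a large enough constant group size reaches 99% success on every prompt using $O(n\log^2n)$ rollouts. The methods of Lemma 3.2 stay below 36% accuracy for $e^{\Omega(n)}$ iterations at this step size. They do so for $\exp(n^{1-o(1)})$ iterations under any schedule bounded by one.

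**Remark 3.5 (Four rollouts).** For $K\ge3$ distinct frequencies close enough to uniform, GRPO takes nearly linear time with $G=4$ and exponential time with $G=3$, at the same step size.

**Remark 3.6 (Interference creates the gap).** If $\rho=0$, then $b\equiv0$. Lemma D.1(a) and the first paragraph of Appendix D.3 then apply to the unnormalized rule as well, so it also finishes in $O(n/\eta)$ iterations. The separation is absent under exact orthogonality and present at every fixed $\rho>0$.

## 4 Relation to Empirical Studies

We report no new experiments, but the theorems bear on three observations of Ge et al.

- **Small cosines.** They support orthogonality by measuring small pairwise cosines, with a mean absolute value of about $0.088$ for hidden states. Our instances pass such tests at any tolerance, so the tests alone do not justify an orthogonal model.
- **Mild reweighting.** They note that at $G=8$, normalization changes the relative weight of two groups by at most about $1.5$. By Theorem 3.2(b), this can decide between nearly linear and exponential time.
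- **Per-prompt versus global normalization.** They find the former better at the 1.5B scale, but do not analyze the latter. Lemma 3.2 and Theorems 3.1 and 3.2 separate the two.

Their benchmarks have large answer spaces, and we do not claim that our mechanism accounts for the gaps they measure.

## 5 Conclusion

When prompts share a feature, per-prompt normalization changes the distribution from which the policy explores. Methods that follow the mean-reward gradient lose that exploration for a nearly exponential time. GRPO with large groups retains it when the top answer frequency is below the Euclidean norm of the remaining frequencies, and loses it when the top frequency is above that norm.

**Limitation.** The results are asymptotic in $n$ and concern a fixed answer set, frozen features and a uniform start. They do not cover Adam, KL or entropy regularization, or step sizes that grow with $n$. The IS-GRPO bound is for its exact form, not its tracker-based implementation. The constants $G_0$ and $d_0$ come from compactness and are not explicit. We leave open the case of equality in the threshold and the exact boundary at each fixed $G\ge4$.

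## A Related Work

**GRPO's objective.** Davis and Recht (2025) identify the objective that GRPO ascends, both at finite group size and in the arcsine limit. Our potential $\Lambda$ below is their objective up to an affine change. Okonkwo et al. (2026) interpret the arcsine as Fisher–Rao arc length. Heckel et al. (2026) compare prompt weightings through the dynamics of a single success rate. The vertex calculation in Section 3.1 is the spherical form of the classical test for the Fermat–Weber problem (Kuhn, 1973).

**Cross-prompt interference.** Schaul et al. (2019) explain how on-policy sampling turns interference into plateaus. Three recent papers use models close to ours.

- He et al. (2026) study equal negative correlations of order $1/n$, as well as general margin conditions, and obtain sharp criteria for permanently losing a prompt. Their criteria depend on which groups trigger an update, so they are the same for GRPO and Dr. GRPO.
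- Li et al. (2026) compute, to leading order, how a kernel with constant off-diagonal entries amplifies a frequently rewarded answer.
- Ding (2026) studies collapse onto one answer through a shared bias in unsupervised RLVR.

Shared parameters are thus a known cause of collapse. Our contribution is to prove how long the resulting stall lasts at a minimum, and when normalization prevents it.

**Slow policy gradients.** Li et al. (2021) prove exponential lower bounds for softmax policy gradient in long-horizon MDPs. Mousavi-Hosseini and Erdogdu (2026) prove barriers that arise from poor coverage by the base model. Our problems have horizon one, and every prompt starts at success probability $1/K$.

**Techniques.** Lemma D.1 follows the two-time-scale approach to stochastic approximation (Borkar, 1997). We prove it directly because our dimension grows with $n$.

## B Gradient Update Rules

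Let $\psi_G(p)=\mathbb E\sqrt{V(\hat p)}$, where $G\hat p\sim\mathrm{Bin}(G,p)$. In particular $\psi_2=V$, and we set $\psi_\infty=\sqrt V$.

For logits $z$ and correct answer $k$, let $p$ and $q$ be the success probability and wrong-answer law. With $\psi=\psi_G$, define

$$
f_{kj}(z)=\psi(p)\,q_j\quad(j\ne k),\qquad g_k(z)=\psi(p)(e_k-q)=\sum_{j\ne k}f_{kj}(z)(e_k-e_j).
$$

Given $\hat p<1$, the mean of $\hat q$ is $q$. Hence GRPO has $\mathbb E_t\,\xi_{t,i}=(\eta/n)\,g_{a_i}(z_i)$.

A *state* is a pair $(b,u)$ with $\sum_kb_k=0$ and $u=(u_1,\dots,u_K)$, where $u_k\in\mathcal C_k$. Write

$$
P_k=\operatorname{softmax}(b+u_k)_k,\qquad H(b,u)=\sum_k\nu_k\,g_k(b+u_k),\qquad
\Lambda(b,u)=\sum_k\nu_k\int_{P_k}^1\frac{\psi(x)}{V(x)}\,dx .
$$

Then $H=-\nabla_b\Lambda$. Adding a constant to all coordinates of $b$ changes none of these quantities.

### B.1 Auxiliary Lemma

**Lemma B.1.** *Let $\psi=\psi_G$ with $2\le G\le\infty$.*

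1. *The function $\psi$ is concave and symmetric about $1/2$, and $V\le\psi\le\sqrt V$. Also $\psi_G\to\sqrt V$ uniformly as $G\to\infty$.*
2. *In the maximum norm of $z$, $\log\psi(p)$ is $2$-Lipschitz, $\log f_{kj}$ is $4$-Lipschitz, and $g_k$ is $2$-Lipschitz.*
3. *If $G\ge4$, then $(\psi/V)'<0$ on $(0,1/2)$.*
4. *The ratio $\psi/\sqrt V$ is nondecreasing on $(0,1/2]$.*

*Proof.* (1) The function $\psi_G$ is the Bernstein polynomial of $\sqrt V$. This gives concavity, symmetry and convergence. Jensen's inequality gives the upper bound. For the lower bound, $\psi_G\ge2\,\mathbb EV(\hat p)=2(1-1/G)V\ge V$.

(2) Concavity and $\psi(0)=\psi(1)=0$ give $-\psi/(1-p)\le\psi'\le\psi/p$, so $V|\psi'|\le\psi$. Thus $\log\psi$ is $1$-Lipschitz in the log-odds of $p$. The log-odds and $\log q_j$ are both $2$-Lipschitz in $z$. The bound for $g_k$ follows from $\sum_jf_{kj}=\psi\le1/2$.

Parts (3) and (4) are immediate for $G=\infty$, so let $G$ be finite.

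(3) The identity $\binom Gk k(G-k)=G(G-1)\binom{G-2}{k-1}$ gives

$$
\psi/V=(G-1)\,\mathbb E\big[((Y+1)(G-1-Y))^{-1/2}\big],\qquad Y\sim\mathrm{Bin}(G-2,p).
$$

This is a Bernstein polynomial of degree at least two with symmetric, strictly convex coefficients. It is therefore symmetric and strictly convex.

(4) Let $N=G-1$ and $\bar p=1-p$. Let $B_k$ be the probabilities of $\mathrm{Bin}(N,p)$, and put $c_k=\sqrt{B_{k-1}B_k}$. Expanding the definition gives $\psi/\sqrt V=\sum_{k=1}^Nc_k$, and

$$
Vc_k'=c_k\big[(k-\tfrac12)\bar p-(N-k+\tfrac12)p\big].
$$

For $1\le k<N$, put $d_k=B_k\sqrt{Vk(N-k)}$ and $\tau_k=(k+\tfrac12)/\sqrt{k(k+1)}$. The ratio of consecutive binomial probabilities gives

$$
\bar p\,c_{k+1}=\frac{d_k}{\sqrt{k(k+1)}},\qquad p\,c_k=\frac{d_k}{\sqrt{(N-k)(N-k+1)}} .
$$

Consequently

$$
V\sum_kc_k'=\tfrac12(\bar p\,c_1-p\,c_N)+\sum_{1\le k<N/2}(d_k-d_{N-k})(\tau_k-\tau_{N-k}).
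$$

For $p\le1/2$ we have $c_1\ge c_N$, and $d_k\ge d_{N-k}$ when $k<N/2$. Since $\tau_k$ decreases, every term is nonnegative. ∎

### B.2 Proof of Lemma 3.1

Since $\theta=\sum_lh_l\otimes v_l$, we have $z_i=\sum_l\langle h_i,h_l\rangle v_l=b+w_i$. The matrix $E$ is symmetric with absolute row sums at most one, which gives the two bounds on $w$. A softmax probability is $\tfrac12$-Lipschitz in the maximum norm, so $|p_i-\beta_{a_i}|\le|w_i|/2$. Averaging over $i$ finishes the proof. ∎

### B.3 Proof of Lemma 3.2

In part 1 the step bound follows from (1), and averaging over a batch preserves both that bound and the mean. The values of $\alpha_t$ are as follows.

| Method | $\alpha_t$ |
|---|---|
| Unnormalized rule | $\eta_t(1-1/G)$ |
| RLOO, and GRPO with $G=2$ | $\eta_t$ |
| GRPO with $G=3$ | $\sqrt2\,\eta_t$ |
| IS-GRPO | $\eta_t\big/\big(\tfrac2n\sum_i\sqrt{V(p_i)}\big)$ |

All are admissible, since $\eta_t\le1$ and $\sqrt V\le1/2$.

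For part 2, let $\hat J$ be the mean reward of the batch. The averaged update is multiplied by $V(\hat J)^{-1/2}$. By concavity of $V$, its total size is at most $\eta_t\sqrt{V(\hat J)}\le\eta$.

Condition on one group that contains both rewards. The multiplier is at most $\sqrt{2BG}$, and its conditional mean depends on that group only through $\hat p$. By Hoeffding's inequality for the other $B-1$ groups, this mean tends to $V(J)^{-1/2}$ as $B\to\infty$, uniformly for $J\in[\nu_K/2,1-\nu_K/2]$. We may therefore take $\alpha_t=\eta_t(1-1/G)/\sqrt{V(J)}$. It is admissible because $\sqrt{V(J)}\ge\frac1n\sum_i\sqrt{V(p_i)}$. ∎

## C Analysis of the Lower Bounds

We prove Theorems 3.1 and 3.3 together. Call Theorem 3.1(b) the *large-step case*, and the other two the *small-step cases*.

For an aligned method take $\psi=V$. For GRPO take $\psi=\psi_G$ and $\omega_{t,i}=1$, and let $\alpha_t$ be the step size. In every case the mean update is $\mathbb E_t\,\xi_{t,i}=(\alpha_t\omega_{t,i}/n)\,g_{a_i}(z_i)$, as long as $J$ is in the range of Definition 3.1. Put $A(b)=\sum_k\nu_k\psi(\beta_k)$, where $\beta=\operatorname{softmax}(b)$.

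### C.1 Auxiliary Lemma

**Lemma C.1.** *There is $\kappa_0(\nu)>0$ such that the following hold.*

1. *In the large-step case, $\langle\nu,H(b,0)\rangle\ge\kappa_0A(b)$ for every $b$.*
2. *In the small-step cases, $H_1(b,0)\ge\kappa_0A(b)$ whenever $b_1=\max_kb_k$.*
3. *If $b_k=b_1$, then $H_1(b,0)-H_k(b,0)\ge(\nu_1-\nu_k)\beta_1$.*

*Proof.* (1) With $\psi=V$, we have

$$
\langle\nu,H\rangle=\tfrac12\sum_{k\ne j}\beta_k\beta_j(\nu_k-\nu_j)^2,\qquad A\le\sum_{k\ne j}\beta_k\beta_j .
$$

The claim follows because the $\nu_k$ are distinct.

(2) For $l\ge2$ we have $\beta_l\le\min(\beta_1,1-\beta_1)$, so $A\le\psi(\beta_1)$. If $\psi=V$, then $H_1=\sum_{l\ge2}(\nu_1-\nu_l)\beta_1\beta_l\ge(\nu_1-\nu_2)\psi(\beta_1)$.

For GRPO, Lemma B.1(4) and $1-\beta_l\ge\beta_1$ give

$$
f_{l1}=\frac{\psi(\beta_l)\beta_1}{1-\beta_l}
\le\psi(\beta_1)\sqrt{\frac{V(\beta_l)}{V(\beta_1)}}\,\frac{\beta_1}{1-\beta_l}
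\le\psi(\beta_1)\sqrt{\frac{\beta_l}{1-\beta_1}} .
$$

By Cauchy–Schwarz, $H_1\ge\big(\nu_1-(\sum_{l\ge2}\nu_l^2)^{1/2}\big)\psi(\beta_1)$.

(3) Write

$$
H_k=\frac{\nu_k\psi(\beta_k)}{1-\beta_k}-\beta_k\sum_l\frac{\nu_l\psi(\beta_l)}{1-\beta_l}.
$$

Subtract this from the same formula for $H_1$, and use $\psi\ge V$. ∎

### C.2 Proof of Theorems 3.1 and 3.3

We use $\eta$ only as an upper bound on $\Delta M$. We may thus set $\eta=1$ in the large-step case and $\eta=c_2/\log n$ in the small-step cases.

The small constants $\gamma$, $c_0$ and $c_2$ are chosen in that order, with $c_0\le\min(\gamma/8,\varepsilon/2,\nu_K/4)$. Other constants depend only on $\nu$ and $\rho$. Put

$$
U=\sqrt{1+3\eta\log n},\qquad m=c_0\,n\,e^{-9U}.
$$

Let $\sigma$ be the first time at which one of these events occurs:

- **(E1)** $|v_i|\ge U$ for some $i$;
- **(E2)** $b_k-b_1\ge\gamma$ for some $k$ (used only in the small-step cases);
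- **(E3)** $M\ge m$.

Before $\sigma$, Lemma 3.1 shows that $J\le\nu_1+\varepsilon$ and that $J$ is in the range of Definition 3.1. It suffices to prove $\Pr[\sigma\le T]\le1/n$.

All processes below are stopped at $\sigma$, so $M\le m+1\le2m$. We repeatedly use Ville's inequality: a nonnegative supermartingale started at one reaches $x$ with probability at most $1/x$.

**Step 1: Averaging out the private logits.** For $t<\sigma$, Lemma 3.1 gives

$$
\frac1n\sum_i\big(e^{4|w_i|}-1\big)\le\frac{8e^{8U}m}{n}\le\gamma .
$$

By Lemma B.1(2), every $\tilde b$ with $|\tilde b-b|\le\gamma$ therefore satisfies

$$
\frac1n\sum_{i:\,a_i=k}\omega_{t,i}f_{kj}(z_i)=(1+O(\gamma))\,\nu_kf_{kj}(\tilde b). \tag{3}
$$

Summing over $k$ and $j$ gives

$$
\mathbb E_t\Delta M=(1+O(\gamma))\,\alpha_tA(\tilde b),\qquad
\mathbb E_t\Delta b=\rho\,\alpha_t\big[H(\tilde b,0)+O(\gamma)A(\tilde b)\big]. \tag{4}
$$

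**Step 2: Event (E1) is unlikely.** Since $|w_i|\le2U$, Lemma B.1(2) and (4) give $\mathbb E_t\Delta|v_i|\le\vartheta\,\mathbb E_t\Delta M$, with $\vartheta=Ce^{8U}/n$. Let $\mu=2\vartheta e^U$, which is at most one for large $n$. For $x,y\in[0,1]$,

$$
e^{Ux-\mu y}\le1+(e^{Ux}-1)+(e^{-\mu y}-1)\le1+e^Ux-\mu y/2 .
$$

Taking $x=\Delta|v_i|/\eta$ and $y=\Delta M/\eta$ shows that $\exp((U|v_i|-\mu M)/\eta)$ is a supermartingale. For small $c_0$ we have $\mu M\le4Cc_0\le1$. A union bound over $i$ shows that (E1) has probability at most $n\,e^{-(U^2-1)/\eta}=n^{-2}$.

**Step 3: Event (E2) is unlikely.** Fix $k\ge2$ and put $D=b_k-b_1$, so that $|\Delta D|\le2\Delta M$.

Suppose $t<\sigma$ and $D\ge-\gamma$. Obtain $\tilde b$ by replacing $b_k$ with $b_1$. Its softmax gives answer 1 probability at least $e^{-\gamma}/K$. For small $\gamma$, Lemma C.1(3) and (4) yield $\mathbb E_t\Delta D\le-c_1\mathbb E_t\Delta M$ with $c_1\in(0,1]$. Set $\lambda=c_1/(4\eta)$. The inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, gives

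$$
\mathbb E_te^{\lambda\Delta D}\le1+(-\lambda c_1+4\lambda^2\eta)\,\mathbb E_t\Delta M=1 .
$$

If instead $D<-\gamma$, then $e^{\lambda D}$ increases by at most $\Delta M/\eta$.

Together these give $\mathbb Ee^{\lambda D}\le1+2m/\eta$ at every time. By Markov's inequality, (E2) has probability at most $Ke^{-\lambda\gamma}(1+2m/\eta)$. This is at most $n^{-2}$ when $c_2$ is small.

**Step 4: Event (E3) forces a very rare answer.** Let $Y=\langle y,b\rangle/\rho$, where $y=\nu$ in the large-step case and $y=e_1$ otherwise. Then $|\Delta Y|\le\Delta M$.

Apply (4) with $\tilde b=b$ in the large-step case. In the small-step cases, obtain $\tilde b$ by raising $b_1$ to $\max_kb_k$. Lemma C.1 gives $\mathbb E_t\Delta Y\ge\kappa\,\mathbb E_t\Delta M$ for some $\kappa\in(0,1]$. The same quadratic bound as in Step 3 shows that

$$
\exp\Big(\frac{\kappa}{8\eta}\Big(\frac{\kappa M}2-Y\Big)\Big)
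$$

is a supermartingale. Outside an event of probability $e^{-\kappa^2m/(32\eta)}$, (E3) therefore implies $Y\ge\kappa m/4$. Since $y$ is a probability vector and $\sum_kb_k=0$, this implies

$$
\min_kb_k\le-\rho\kappa m/(4K). \tag{5}
$$

**Step 5: Making an answer that rare takes a long time.** We claim that before $\sigma$,

$$
\mathbb E_t(\Delta b_k)^-\le C\alpha_t\sum_{l\ne k}\nu_lf_{lk}(b)\le C'\sqrt{\beta_k}. \tag{6}
$$

The first inequality follows from (3). For GRPO, the second holds because $\alpha_t\le1$ and $f_{lk}(b)\le\beta_k/\sqrt{1-\beta_l}\le\sqrt{\beta_k}$. For an aligned method, the sum is at most $V(\beta_k)$, while

$$
\frac1n\sum_i\sqrt{V(p_i)}\ge\frac1n\sum_{i:\,a_i=k}e^{-|w_i|}\sqrt{V(\beta_k)}\ge\frac{\nu_k}2\sqrt{V(\beta_k)} .
$$

The bound on $\alpha_t$ in Definition 3.1 now gives (6).

We have $\beta_k\le e^{b_k}$, and $e^{x/2}-1\le x$ on $[0,1]$. So (6) implies $\mathbb E_t\Delta e^{-b_k/2}\le C'$. By Markov's inequality, (5) holds at time $T\wedge\sigma$ with probability at most

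$$
K(1+C'T)\,e^{-\rho\kappa m/(8K)} .
$$

Take $T=\lfloor e^{\rho\kappa m/(16K)}\rfloor$. The failure probabilities in Steps 2 to 5 sum to less than $1/n$ for large $n$. In the small-step cases $U\le2$, so $m=\Omega(n)$. In the large-step case $9U\le9+16\sqrt{\log n}$. This proves both theorems. ∎

## D Convergence Analysis of GRPO

Call a sequence of instances *admissible with limit $(\nu,G)$* if

$$
n\to\infty,\qquad \delta_n\to0,\qquad \eta\log n\to0,\qquad \nu^n\to\nu,
$$

and its group sizes tend to $G\in\{2,3,\dots,\infty\}$. The functions $\psi,g_k,H,\Lambda$ refer to the limit. "With high probability" (w.h.p.) means with failure probability $O(n^{-r})$ for every $r$.

Let $u_{t,k}$ be $1-\rho$ times the average of $v_{t,i}$ over the prompts with answer $k$. Its increments lie in $\mathcal C_k$, so $|u_{t,k}|$ is nondecreasing. By the definition of $b_t$,

$$
\sum_k\nu^n_ku_{t,k}=\frac{1-\rho}{\rho n}\,b_t. \tag{7}
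$$

We first treat two special limits, in Appendices D.2 and D.3. Appendix D.4 extends the conclusion to their neighborhoods.

### D.1 Auxiliary Lemmas

**Lemma D.1 (Two time scales).** *Fix $S\ge1$ and put $T=\lfloor Sn/\eta\rfloor$. Along an admissible sequence there are numbers $\zeta_n\to0$ such that each of the following holds w.h.p.*

*(a) For all $t\le T$, $i$ and $k$, we have $|u_{t,k}|\le S$, $\ |z_{t,i}-b_t-u_{t,a_i}|\le\zeta_n$, and*

$$
\Big|u_{t,k}-(1-\rho)\frac\eta n\sum_{s<t}g_k(b_s+u_{s,k})\Big|\le\zeta_n .
$$

*(b) $\frac1T\sum_{t<T}\|H(b_t,u_t)\|^2\le\zeta_n$.*

*(c) Fix $a>0$, a smooth function $W(b,u)$, and a compact set $\mathcal D$ of states on which $\langle\nabla_bW,H\rangle<0$. There are no $t_1<t_2\le T$ such that the state is in $\mathcal D$ throughout $[t_1,t_2)$ and $W$ rises by at least $a$ from $t_1$ to $t_2$.*

*Proof.* (a) Write $v_{t,i}=N_{t,i}+\sum_{s<t}\mathbb E_s\xi_{s,i}$. Each coordinate of the martingale $N_{t,i}$ has increments bounded by $\eta$ and predictable quadratic variation at most $T\eta^2/n\le S\eta$. Freedman's inequality (Freedman, 1975) and a union bound give

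$$
\Pr\Big[\max_{t\le T,\,i}|N_{t,i}|\ge x\Big]\le2Kn\exp\Big(-\frac{x^2}{2S\eta+2\eta x/3}\Big).
$$

Thus w.h.p. all $|N_{t,i}|$ are at most $x:=(\eta\log n)^{1/4}=o(1)$.

On this event $|v_{t,i}|\le S/2+x\le S$, and hence $|z_i-b-(1-\rho)v_i|\le\delta_nS$. If $a_i=a_l$, Lemma B.1(2) gives

$$
|v_{t,i}-v_{t,l}|\le2x+\frac{2\eta}n\sum_{s<t}\big(|v_{s,i}-v_{s,l}|+2\delta_nS\big).
$$

By Grönwall's inequality, the left side is at most $(2x+4\delta_nS^2)e^{2S}=o(1)$. Averaging over each answer class and using Lemma B.1(1,2) proves (a).

For the other parts, stop the process when (a) first fails. Until then,

$$
\mathbb E_t\Delta b=\rho\eta(H+o(1)),\qquad |\Delta b|\le\eta,\qquad |\Delta u_k|=O(\eta/n).
$$

If the gradient of $W$ is bounded and Lipschitz near the current state, Taylor's formula gives

$$
|\Delta W|\le C\eta,\qquad \mathbb E_t\Delta W=\rho\eta\big(\langle\nabla_bW,H\rangle+o(1)\big). \tag{8}
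$$

(b) The function $\Lambda$ takes values in $[0,\pi]$, and its gradient is globally bounded and Lipschitz. Sum (8) with $W=\Lambda$. By Azuma's inequality, the martingale part is w.h.p. at most $\eta T^{3/4}$ in absolute value. Therefore $\rho\eta\sum_t\|H\|^2\le\pi+o(\eta T)$, and $\eta T\to\infty$.

(c) On $\mathcal D$, (8) gives $\mathbb E_t\Delta W\le-c\eta$. For a small constant $c'>0$, the process $e^{c'W/\eta}$ is then a supermartingale until the state leaves $\mathcal D$. Ville's inequality and a union bound over $t_1$ bound the failure probability by $Te^{-c'a/\eta}$. This is $O(n^{-r})$ for every $r$. ∎

Call a time *regular* if $\|H(b_t,u_t)\|^2\le\sqrt{\zeta_n}$. By (b), all but $o(T)$ times are regular.

For a state, abbreviate $s_k=\psi(P_k)$ and $f_{kj}=f_{kj}(b+u_k)$. We regard $\nu_kf_{kj}$ as a *flow* from $k$ to $j$. The state is *balanced* if $H=0$. In a balanced state, the flow out of any set of answers equals the flow into it.

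**Lemma D.2.** *Every state satisfies*

$$
f_{lj}\le\frac{\beta_j}{\sqrt{V(\beta_l)}}, \tag{9}
$$

$$
\sum_k\nu_ks_k|u_k|\le K-\langle b,H\rangle . \tag{10}
$$

*Proof.* Fix $l$. Put $y_j=\beta_je^{u_{lj}}$ and $Z=\sum_{j\ne l}y_j$. Since $\psi\le\sqrt V$,

$$
f_{lj}\le\frac{\sqrt{y_lZ}}{y_l+Z}\cdot\frac{y_j}Z\le\frac{y_j}{\sqrt{y_lZ}} .
$$

For $j\ne l$, the cone condition gives $u_{lj}\le0$ and $u_{ll}+u_{lj}\ge0$. Hence $y_j\le\beta_j$ and $y_lZ\ge V(\beta_l)$, which proves (9).

The same display gives $f_{lj}\le e^{-m_{lj}/2}$, where $m_{lj}=\log(y_l/y_j)\ge b_l-b_j+|u_l|$. Since $xe^{-x/2}\le1$,

$$
\langle b,H\rangle+\sum_l\nu_ls_l|u_l|\le\sum_l\nu_l\sum_{j\ne l}f_{lj}m_{lj}\le K. \qquad ∎
$$

Inequality (9) uses the square root in an essential way: the private logits cancel, however large they are. The next lemma uses this to control exact GRPO throughout training.

**Lemma D.3.** *Let $G=\infty$.*

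1. *Suppose $\nu_1^2<\sum_{k\ge2}\nu_k^2$. For every $S$ there is $R(S)\ge1$ with the following property. If $\max_l|u_l|\le S$, the index $k$ minimizes $b_k-2\log\nu_k$, and this minimum is at most $-R(S)$, then $H_k>0$.*
2. *For every $L$ there is $c_L\in(0,1]$ such that every balanced state with $|\sum_l\nu_lu_l|\le1$ and $|u_k|\le L$ has $s_k\ge c_L\max_ls_l$.*
3. *For every $\varepsilon>0$ there is $L$ such that every balanced state with $\min_k|u_k|\ge L$ has $\min_kP_k\ge1-\varepsilon$.*

*Proof.* In each part we take a sequence of counterexamples and pass to subsequences. We may assume that $k$ is fixed, that $\beta$ and the $P_l$ converge, and that every ratio $\beta_j/\beta_k$ converges in $[0,\infty]$.

(1) Here $b_k\to-\infty$, so $\beta_k\to0$. Since $\beta_k\le P_k\le e^{2S}\beta_k$, the flow out of $k$ is at least $(1-o(1))\nu_k\sqrt{\beta_k}$.

If $\lim\beta_l<1$, then $f_{lk}=O(\beta_k)$ by Lemma B.1(2). At most one $l$ has $\beta_l\to1$. For that $l$, the choice of $k$ gives

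$$
1-\beta_l=\sum_{j\ne l}\beta_j\ge\frac{\beta_k}{\nu_k^2}\sum_{j\ne l}\nu_j^2 .
$$

By (9),

$$
\nu_lf_{lk}\le(1+o(1))\,\nu_k\sqrt{\beta_k}\cdot\frac{\nu_l}{(\sum_{j\ne l}\nu_j^2)^{1/2}} .
$$

The last ratio is largest at $l=1$, where it is below one. So the outflow eventually exceeds the inflow, and $H_k>0$.

(2) Suppose $s_k/\max_ls_l\to0$. We start with an observation about any index $j$ for which $|u_j|$ is bounded. The constraint on $\sum_l\nu_lu_l$ gives $\nu_l|u_{lj}|\le|u_j|+1$ for $l\ne j$. Hence $f_{lj}\ge s_l\beta_je^{u_{lj}}\ge c\,s_l\beta_j$, and balance at $j$ yields

$$
s_j\ge c'\beta_j\max_ls_l. \tag{11}
$$

Taking $j=k$ shows that $\beta_k\to0$. Since $|u_k|\le L$, it follows that $s_k\asymp\sqrt{\beta_k}$.

Let $I$ be the set of $j$ for which $\beta_j/\beta_k$ stays bounded. Its complement is nonempty. For $j\in I\setminus\{k\}$ we have $f_{kj}=O(s_k\beta_k)$. Almost all of the flow out of $k$ therefore leaves $I$. By balance, the flow into $I$ is $\Omega(\sqrt{\beta_k})$.

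Suppose the complement has at least two elements. Then $\min(\beta_l,1-\beta_l)/\beta_k\to\infty$ for each $l\notin I$. By (9), the flow into $I$ is $o(\sqrt{\beta_k})$, a contradiction.

So the complement is a single index $l$, and $1-\beta_l=O(\beta_k)$. The flow into $I$ is $\nu_ls_l$, where

$$
s_l\le\sqrt{\frac{1-P_l}{P_l}}\le\sqrt{\frac{1-\beta_l}{\beta_l}}\;e^{-|u_l|/2}=O\big(\sqrt{\beta_k}\,e^{-|u_l|/2}\big).
$$

Thus $|u_l|$ is bounded. Applying (11) with $j=l$ gives $\max_js_j=O(s_l)=O(\sqrt{\beta_k})=O(s_k)$, again a contradiction.

(3) Suppose $\min_l|u_l|\to\infty$. By (10), every $s_l$ tends to zero. A counterexample sequence therefore has $P_k\to0$ for some $k$. Since $P_k/(1-P_k)\ge\beta_ke^{|u_k|}$, we get $s_k/\sqrt{\beta_k}\to\infty$.

Let $I=\{j:\beta_j\le\beta_k\}$. Under the logits $b+u_k$, each answer in $I$ has probability at most $P_k$. So the flow out of $I$ is at least $(1-o(1))\nu_ks_k$.

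For $l\notin I$, both $\beta_l$ and $1-\beta_l$ are at least $\beta_k$, so $V(\beta_l)\ge\beta_k/2$. By (9), the flow into $I$ is $O(\sqrt{\beta_k})=o(s_k)$. This contradicts balance. ∎

### D.2 Large Groups

**Proposition D.4.** *Let $\nu_1^2<\sum_{k\ge2}\nu_k^2$ and $\varepsilon>0$. There is $S$ such that, along every admissible sequence with limit $(\nu,\infty)$, w.h.p. $\min_ip_i\ge1-\varepsilon$ at some time $t\le Sn/\eta$.*

*Proof.* Take $L$ from Lemma D.3(3) with $\varepsilon/2$, and put $L'=(L+1)/c_L$. By Lemma D.3(1), the balanced states with $\max_l|u_l|\le L'$ form a bounded set. On this set, every $s_k$ is at least some $c'\in(0,1]$. Choose

$$
S=\frac{2(L+1)}{(1-\rho)c'},\qquad R=R(S),\qquad T=\lfloor Sn/\eta\rfloor .
$$

*The shared logit stays bounded.* Consider the simplex of vectors $b$ with $b_k-2\log\nu_k\ge-R$ for all $k$. Let $\mathcal D_k$ consist of the states with $b$ in this simplex, $\max_l|u_l|\le S$, and $b_k-2\log\nu_k\le-R+2a$. By Lemma D.3(1) and compactness, $H_k>0$ on $\mathcal D_k$ for some $a\in(0,1/2)$.

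The process starts in the simplex and outside every $\mathcal D_k$, and its steps have size $o(1)$. To exit through face $k$, it must lower $b_k$ by at least $a$ during one stay in $\mathcal D_k$. Lemma D.1(c), with $W=-b_k$, excludes this w.h.p.

The state thus remains in a fixed compact set until time $T$, and (7) gives $|\sum_l\nu_lu_l|\le1$. Every limit point of states at regular times is balanced. Hence, uniformly over regular times:

1. if $|u_k|\le L$, then $s_k\ge c_L\max_ls_l-o(1)$;
2. if $\max_l|u_l|\le L'$, then $\min_ks_k\ge c'-o(1)$;
3. if $\min_k|u_k|\ge L$, then $\min_kP_k\ge1-\varepsilon/2-o(1)$.

*Every private logit grows.* By Lemma D.1(a), $|u_{t,k}|$ equals $(1-\rho)\eta/n$ times the sum of $s_k$ over earlier times, up to $o(1)$.

Suppose $|u_k|\le L$ at time $\lfloor T/2\rfloor$, and hence at all earlier times. Summing statement 1 gives $|u_k|\ge c_L|u_l|-o(1)$ for every $l$. So $\max_l|u_l|\le L'$ up to that time. Summing statement 2 then gives

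$$
|u_k|\ge(1-\rho)c'S/2-o(1)>L,
$$

a contradiction.

Statement 3 therefore applies at every regular time after $T/2$. Lemma D.1(a) transfers the conclusion from $P_{a_i}$ to each $p_i$. ∎

### D.3 Balanced Answers

**Proposition D.5.** *The conclusion of Proposition D.4 also holds for the limit $(\nu,G)$ when $\nu$ is uniform, $K\ge3$ and $G\ge4$.*

*Proof.* Choose $L$ so that $|b|\le1$ and $|u_k|\ge L$ imply $P_k\ge1-\varepsilon/2$. Let $c'>0$ be the minimum of $s_k$ over $|b|\le1$ and $|u_k|\le L$. Set $S=(L+1)/((1-\rho)c')$. If $|b_t|\le1$ for all $t\le T$, then Lemma D.1(a) forces $|u_{T,k}|>L$ for every $k$, and the conclusion follows.

It remains to bound $b$. For $x\in\mathbb R$, define $u^x$ by

$$
u_k^x=x\Big(e_k-\frac1{K-1}\sum_{j\ne k}e_j\Big).
$$

For $x\ge0$, the state $(0,u^x)$ is balanced and all its $P_k$ equal some $p\ge1/K$. Let $y$ have coordinates summing to zero, and let $q^k$ be uniform on the answers other than $k$. Differentiation gives

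$$
\begin{aligned}
\langle y,\nabla_bH(0,u^x)\,y\rangle
&=\frac1K\sum_k\Big[V(p)\psi'(p)\big(y_k-\langle q^k,y\rangle\big)^2-\psi(p)\operatorname{Var}_{q^k}(y)\Big]\\
&=\frac{K\,V(p)\psi'(p)-(K-2)\psi(p)}{(K-1)^2}\,\|y\|^2 .
\end{aligned}
$$

The coefficient is negative. For $p\ge1/2$, this follows from $\psi'(p)\le0$ and $K\ge3$. For $1/K\le p<1/2$, Lemma B.1(3) gives $V\psi'/\psi<1-2p\le1-2/K$.

Let $d(u)$ be the Euclidean distance from $u$ to the line $\{u^x\}$. When $\max_k|u_k|\le S$, the nearest point has $x=\frac1K\sum_k|u_k|\in[0,S]$. By compactness and the Lipschitz property of $H$, there are $a_0\in(0,1]$ and $C_0$ such that, for such $u$,

$$
\langle b,H(b,u)\rangle<0\qquad\text{whenever}\qquad C_0\,d(u)<\|b\|\le a_0 .
$$

Fix $0<a\le a_0/2$ and put $W=\|b\|^2-C_0^2d(u)^2$. Apply Lemma D.1(c), with rise $a^2$, to the set

$$
\mathcal D=\Big\{\max_k|u_k|\le S,\ \ C_0d(u)\le a_0/2,\ \ a^2\le W\le3a^2\Big\}.
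$$

W.h.p. we have $W\le3a^2$ as long as $C_0d\le a_0/2$. During that period, $\|b\|\le C_0d+2a$ and $\|b\|\le a_0$.

The vector $(g_k(u^x_k))_k$ lies on the line $\{u^x\}$. Lemma D.1(a) therefore gives

$$
d(u_t)\le\frac{C\eta}n\sum_{s<t}\big(\|b_s\|+d(u_s)\big)+o(1).
$$

By Grönwall's inequality, $d(u_t)\le C'a+o(1)$ up to and including the first time at which $C_0d>a_0/2$. The constant $C'$ does not depend on $a$. Choosing $a$ with $C_0C'a<a_0/2$ shows that no such time occurs by $T$. Hence $\|b_t\|\le a_0\le1$ throughout. ∎

### D.4 Proof of Theorem 3.2

The last lemma shows that reaching one fixed accuracy is enough. It is the reason $G_0$ and $d_0$ do not depend on $\varepsilon$.

**Lemma D.6.** *Fix any limit $(\nu,G)$, and let $0<\varepsilon_0\le(\nu_K/(10\pi))^2$. For all $S_0,\varepsilon>0$ there is $S$ such that the following holds w.h.p. along every admissible sequence with that limit. If $\min_ip_i\ge1-\varepsilon_0$ at a time $t_0\le S_0n/\eta$, then $\min_ip_i\ge1-\varepsilon$ at some time $t\le Sn/\eta$.*

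*Proof.* Put

$$
L=\frac{4(K+1)}{\nu_K\varepsilon},\qquad S=S_0+1+\frac{4K(L+1)}{(1-\rho)\varepsilon}.
$$

From $V\le\psi\le\sqrt V$ we get

$$
\sum_k\nu_k(1-P_k)\le\Lambda\le\pi\sum_k\nu_k\sqrt{1-P_k}.
$$

In particular, $\Lambda\le\nu_K/2$ implies that every $P_k\ge1/2$.

The log-odds of $P_k$ is concave in $b$. For fixed $u$, the set of $b$ on which every $P_k\ge1/2$ is therefore convex. It is also bounded, since on it $b_j-b_k\le2|u_k|$ for all $j,k$.

On this set $\Lambda$ is convex in $b$. Indeed, the derivative of its $k$th term with respect to the log-odds is $-\nu_k\psi(P_k)$. This is negative, and it is nondecreasing for $P_k\ge1/2$. So the term is a convex decreasing function of a concave function.

It follows that $H\ne0$ on the compact set

$$
\mathcal D=\Big\{\max_k|u_k|\le S,\ \ \frac{\nu_K}4\le\Lambda(b,u)\le\frac{\nu_K}2,\ \ \Lambda(b',u)\le\frac{\nu_K}8\text{ for some }b'\Big\}.
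$$

At time $t_0$ we have $\Lambda\le\nu_K/10+o(1)$. Later increments of $u_k$ lie in $\mathcal C_k$, so they can only increase $P_k$ at fixed $b$. Thus $\Lambda(b_{t_0},u_t)\le\nu_K/8$ for all $t\ge t_0$. Lemma D.1(c), with $W=\Lambda$, shows that w.h.p. $\Lambda\le\nu_K/2$ throughout $[t_0,T]$. On that interval $b$ is bounded and every $P_k\ge1/2$.

Consider a regular time in $[t_0,T]$ at which $P_k\le1-\varepsilon/2$. Then $s_k\ge V(P_k)\ge\varepsilon/4$, and (10) gives $|u_k|\le L$. By Lemma D.1(a), the number of such times for a given $k$ is at most

$$
1+\frac{4(L+1)}{(1-\rho)\varepsilon}\cdot\frac n\eta .
$$

By the choice of $S$, some regular time in $[t_0,T]$ is not of this kind for any $k$. At that time, every $p_i\ge1-\varepsilon$. ∎

We now prove the theorem. Let $(\nu^*,G^*)$ be a limit covered by Proposition D.4 or D.5. Put $\varepsilon_0=(\nu_K^*/(20\pi))^2$, and let $S_0$ be the constant that the proposition gives for $\varepsilon_0$. Call an instance *bad* if, with probability greater than $n^{-2}$, GRPO fails to reach $\min_ip_i\ge1-\varepsilon_0$ by time $S_0n/\eta$.

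We claim that $(\nu^*,G^*)$ has a neighborhood with the following property: every admissible sequence whose limit lies in it contains only finitely many bad instances.

Otherwise, there are limits tending to $(\nu^*,G^*)$, each with a sequence containing infinitely many bad instances. Select one bad instance far enough along each of these sequences. The selected instances form an admissible sequence with limit $(\nu^*,G^*)$, and all of them are bad. This contradicts the proposition.

Shrink the neighborhood so that $\nu_K\ge\nu_K^*/2$ on it. For any limit in the neighborhood and all large $n$, GRPO reaches accuracy $1-\varepsilon_0$ on every prompt with probability at least $1-n^{-2}$. By Lemma D.6, it then reaches $1-\varepsilon$ within $Sn/\eta$ iterations, with total failure probability at most $1/n$.

A neighborhood of $(\nu^*,\infty)$ contains $(\nu^*,G)$ for all large $G$, which proves part (a). For fixed $G\ge4$, a neighborhood of the uniform frequencies gives part (b). ∎
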